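# A CRITICAL DIMENSION FOR THE OPTIMALITY OF THE FOURIER BASIS AMONG ORTHONORMAL REPRESENTATIONS OF STATIONARY FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when the Fourier basis is asymptotically the best orthonormal representation of a stationary non-Gaussian field on $\mathbb Z^d$ observed in white Gaussian noise. Two exact criteria are used: the mutual information of the coefficients and the error of the best coefficientwise denoiser. Under a summability condition on the cumulants and a non-flatness condition on the spectrum, there are only two cases. Either the Fourier basis is beaten at every signal-to-noise ratio (SNR), or it is optimal among all orthonormal bases below a positive SNR.

Suppose further that the spectrum is a Morse function, and let $q$ be the lowest order above two with a nonzero cumulant. The first case occurs if $d(q-2)<4$ and the polyspectrum of order $q$ is nonzero at the origin. The second occurs if $d(q-2)\ge4$, with a curvature condition when $q=3$. At low SNR, no shrinkage in a fixed orthonormal basis then improves on the Wiener filter. Under the conditions of the first case with $d=1$, we find the exact order of the optimal gain at low SNR and attain it with wavelet packets. For mutual information, the same exponent governs noiseless linear fields with regular i.i.d. innovations, a steep spectrum playing the role of a low SNR.

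## 1. INTRODUCTION

Let $s=(s_n)_{n\in\mathbb Z^d}$ be a real, centered, strictly stationary field with power spectrum $S$. It is observed through

$$x=\sqrt\gamma\,s+z,\tag{1}$$

where $\gamma>0$ is the SNR and $z$ is an i.i.d. standard Gaussian field independent of $s$. The frequency torus carries its normalized Lebesgue measure, and $\hat h(\omega)=\sum_nh_ne^{-in\cdot\omega}$. Two assumptions will be used.

**A1.** There is $B$ such that, for all $k\ge2$,
$$\sum_{n_2,\dots,n_k}|\mathsf{Cum}(s_0,s_{n_2},\dots,s_{n_k})|\le k!\,B^k.$$

**A2.** There are $C$ and $\alpha\in(0,1]$ such that $\{|S-\lambda|\le t\}$ has measure at most $Ct^\alpha$ for all $\lambda\in\mathbb R$ and $t>0$.

Assumption **A1** is in force whenever (1) is considered. It holds, for instance, when $s$ is obtained by summable filtering of i.i.d. variables with an exponential moment. By van der Corput's sublevel estimate, **A2** holds for every nonconstant real-analytic spectrum. It holds with $\alpha=1/2$ if $S$ is *Morse*, that is, $C^\infty$ with a nonsingular Hessian at each critical point.

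A real unit vector $h\in\ell^2(\mathbb Z^d)$ yields the coefficient $y=\langle h,x\rangle$, to which we attach one of two costs:

$$\mathcal E_1(h)=H(y)-\tfrac12\log(2\pi e),\qquad \mathcal E_2(h)=\gamma\,\mathsf E\big(\langle h,s\rangle-\mathsf E[\langle h,s\rangle\mid y]\big)^2.$$

Here $H$ is the differential entropy. Consider an orthonormal basis of $\mathbb R^\Lambda$, with $\Lambda\subset\mathbb Z^d$ finite. The sum of the costs $\mathcal E_1$ is the mutual information of the coefficients, up to a constant independent of the basis. The sum of the costs $\mathcal E_2$ is $\gamma$ times the least mean square error obtainable by applying a separate, arbitrary function to each coefficient.

We treat both costs together and drop the index. Put $\varphi(u)=\frac12\log(1+u)$ for the first and $\varphi(u)=u/(1+u)$ for the second. As checked in Section 2, the cost per sample of the real Fourier basis on a growing cube tends to

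$$e_F=\int\varphi(\gamma S).$$

For $\mathcal E_2$, this is $\gamma$ times the error of the Wiener filter.

**Definition 1** A *representation* is a finite family of real unit vectors $h_i$ with weights $w_i>0$ such that $\sum_iw_i|\hat h_i|^2=1$ almost everywhere. Its *gain* is $e_F-\sum_iw_i\mathcal E(h_i)$.

Every orthonormal basis of $\mathbb R^\Lambda$ is a representation, with $w_i=1/|\Lambda|$. So is every orthonormal filter bank, with the inverse decimation factors as weights.

**Definition 2** Let $G_N$ be the supremum of the gain over all orthonormal bases of $\mathbb R^{\{1,\dots,N\}^d}$. The *optimal gain* is $G(\gamma)=\lim_NG_N$.

The costs are bounded, so tiling a large cube by small ones shows that this limit exists and equals $\sup_NG_N$. The basis may depend on $\gamma$ and on the law of $s$, but not on the realization. The Fourier basis is asymptotically optimal exactly when $G=0$.

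The question arises from [12]. There, independence contrasts [7] are combined with second-order "semicontrasts", and any additive semicontrast is shown to select the equal subband analysis among wavelet packets for a stationary process. What a measure of independence selects for such a process is left open.

Experiments point to localized, wavelet-like vectors [2, 5], and localization by learning dynamics is analyzed in [11]. The Karhunen–Loève transform can be suboptimal for non-Gaussian vectors [9], while wavelet packet coefficients of stationary processes obey central limit theorems [1]. The closest work is [13], which uses our two criteria (for the second, see also [10]). It proves that certain wavelets beat the cosine transform for stable AR(1) processes of infinite variance, and explores the optimum over all bases numerically. We know of no earlier result deciding the optimality of the Fourier basis among all orthonormal bases for weakly dependent non-Gaussian fields of finite variance.

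Theorem 1 gives an exact criterion under **A1** and **A2**. Theorem 2 evaluates it for Morse spectra and exhibits the critical dimension. Theorem 3 describes the subcritical one-dimensional case at low SNR, and Theorem 4 treats noiseless linear fields. We do not compute the SNR at which optimality is lost. No claim is made about redundant transforms or joint processing of coefficients.

## 2. STATISTICAL MEASURES OF ONE COEFFICIENT

For a centered variable $Y$ with variance $v$ and density $p$, set

$$D(Y)=\tfrac12\log(2\pi ev)-H(Y),\qquad J(Y)=\int\Big(\frac{p'(y)}{p(y)}+\frac yv\Big)^2p(y)\,dy.$$

We use Stam's inequality $0\le2D\le vJ$ and the entropy power inequality, which says that $ve^{-2D}$ is superadditive over independent summands [8].

For a unit vector $h$, let $d\mu_h=|\hat h|^2d\omega$ and

$$\lambda(h)=\int S\,d\mu_h,\qquad \rho(h)^2=\int(S-\lambda(h))^2d\mu_h,\qquad \kappa_k(h)=\mathsf{Cum}_k\langle h,s\rangle.$$

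Hölder's inequality and **A1** give $|\kappa_k(h)|\le k!\,B^k\|h\|_k^k$. Both $\kappa_k$ and $\rho$ are continuous for the $\ell^2$ norm.

Let $\mathcal N(h)$ be $D(y)$ for the first cost and $J(y)$ for the second. Then

$$\mathcal E(h)=\varphi(\gamma\lambda(h))-\mathcal N(h).$$

For $\mathcal E_2$, this follows from the identity $\mathsf E[\sqrt\gamma\langle h,s\rangle\mid y]=y+p'(y)/p(y)$. The gain of any representation is therefore

$$\sum_iw_i\big(\mathcal N(h_i)-L(h_i)\big),\qquad L(h)=\varphi(\gamma\lambda(h))-\int\varphi(\gamma S)\,d\mu_h.\tag{2}$$

This is a form of the classical balance between non-Gaussianity and correlation [4]. Taylor's formula gives

$$c\gamma^2\rho(h)^2\le L(h)\le\gamma^2\rho(h)^2.\tag{3}$$

Here and below, the positive constants $c,C$ may depend on the law of $s$, on the cumulant orders involved and on an upper bound for $\gamma$. They never depend on $h$.

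### 2.1. Measuring non-Gaussianity

**Proposition 1** For each $k\ge3$, $\ \mathcal N(h)\ge c\gamma^k\kappa_k(h)^2$.

*Proof.* Let $Y$ be the standardized version of $y$, with density $p$. Let $Z$ be standard Gaussian, with density $p_0$. By **A1**, the moments of $Y$ up to order $2k$ are bounded uniformly in $h$. For $j\le k$, the Cauchy–Schwarz inequality gives

$$|\mathsf EY^j-\mathsf EZ^j|\le C\|\sqrt p-\sqrt{p_0}\|_2\le C\sqrt{D(Y)}.$$

The cumulant $\mathsf{Cum}_kY$ is a polynomial in these moments and vanishes at the Gaussian ones. Hence $|\mathsf{Cum}_kY|\le C\sqrt{D(Y)}$. Stam's inequality gives the result for $J$. ∎

The converse bound has to be quadratic in the cumulants. Expansions of $J$ for i.i.d. sums are given in [3]. We need the following uniform version, which also covers dependent sums.

**Proposition 2** Let $r\ge3$ be an integer, $A\ge1$ and $\tau>0$. Let $Y$ be centered with variance $v\in[1/A,A]$. Assume that:

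(a) for $1\le j\le10r+1$, there is a variable $X_j$ with $\mathsf EX_j^4\le A$ and $\mathsf Ef^{(j)}(Y)=\mathsf E[X_jf(Y)]$ for all $f\in C_c^\infty(\mathbb R)$;

(b) the cumulants of $Y$ satisfy $|\kappa_k|\le k!\,\tau^{\max(k,r)}$ for all $k\ge3$.

Then $J(Y)\le C(r,A)\,\tau^{2r}$.

*Proof.* By (a), $Y$ has a density $p$ with $(-1)^jp^{(j)}/p=\mathsf E[X_j\mid Y=\cdot\,]$. These ratios are bounded in $L^4(p)$. In particular $J\le C$, so we may assume $\tau\le1$. Then $\mathsf EY^4\le C$.

Let $F$ be the characteristic function of $Y$. The derivatives of $p$ and $yp$ up to order $10r+1$ are bounded in $L^1$, so

$$|F(\xi)|+|F'(\xi)|\le C(1+|\xi|)^{-10r-1}.\tag{4}$$

Put

$$u=yp+vp',\qquad u_0=\sum_{k=3}^{5r}\frac{(-1)^{k-1}\kappa_k}{(k-1)!}\,p^{(k-1)},\qquad u_1=u-u_0.$$

Then $v^2J=\int u^2/p$, while $\int u_0^2/p\le C\tau^{2r}$ and $\|u/p\|_{L^4(p)}\le C$.

By (b), the cumulant series converges for $|\xi|<1/\tau$. Its exponential is the moment series, so it represents $\log F$ there. For $|\xi|\le1/(2\tau)$, we obtain

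$$\int e^{i\xi y}u_1(y)\,dy=F(\xi)\sum_{k>5r}\frac{\kappa_k(i\xi)^{k-1}}{(k-1)!}=O\big(\tau^{5r}|\xi|^{5r}|F(\xi)|\big).$$

For $|\xi|>1/(2\tau)$, the same integral is $O(|\xi|^{-5r-1})$ by (4). Fourier inversion gives $\|u_1\|_\infty\le C\tau^{5r}$.

Let $\Omega=\{|y|\le\tau^{-2r},\ p(y)\ge\tau^{6r}\}$. By Chebyshev's inequality, $\Pr(Y\notin\Omega)\le(v+2)\tau^{4r}$. Therefore

$$\int\frac{u^2}p\le2\int\frac{u_0^2}p+2\int_\Omega\frac{u_1^2}p+\|u/p\|_{L^4(p)}^2\Pr(Y\notin\Omega)^{1/2}\le C\tau^{2r}.\qquad∎$$

For $Y=\langle h,x\rangle$, condition (a) holds with $X_j$ the $j$-th Hermite polynomial of $\langle h,z\rangle$. Since $\|h\|_k\le\|h\|_r$ for $k\ge r$, condition (b) holds with

$$\tau^r=\sum_{3\le k<r}\gamma^{k/2}|\kappa_k(h)|+(\sqrt\gamma B\|h\|_r)^r.$$

Thus, for each integer $r\ge3$,

$$\mathcal N(h)\le C\Big(\sum_{3\le k<r}\gamma^k\kappa_k(h)^2+\gamma^r\|h\|_r^{2r}\Big).\tag{5}$$

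Taking $r=3$ gives $\mathcal N(h)\le C\|h\|_\infty^2$.

The vectors of the real Fourier basis satisfy $\|h\|_\infty\le\sqrt2N^{-d/2}$. They also satisfy $\rho(h)\to0$ uniformly, by concentration of the Fejér kernel, since $S$ is even and continuous. By (2), their gain tends to zero. This justifies the value $e_F$ and shows that $G\ge0$.

### 2.2. Measuring decorrelation

A single good vector is enough to beat the Fourier basis.

**Proposition 3** If the unit vector $h$ is supported in a cube of side $\ell$, then

$$G(\gamma)\ge\ell^{-d}\big(\mathcal N(h)-2\gamma^2\rho(h)^2\big).$$

*Proof.* Take $N$ a multiple of $\ell$, and let $T$ be the covariance matrix of $s$ on the cube of side $N$. Place $m=(N/\ell)^d$ disjoint translates $h_1,\dots,h_m$ of $h$ in this cube. Complete them with eigenvectors of the compression of $T$ to their orthogonal complement.

In this basis, the nonzero off-diagonal entries $T_{ij}$ lie in the first $m$ rows or columns. For $i\le m$,

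$$\sum_{j\ne i}T_{ij}^2=\|Th_i\|^2-\lambda(h)^2\le\rho(h)^2.$$

Summing over the whole basis gives

$$\sum_i\rho(h_i)^2=N^d\!\int S^2-\operatorname{tr}T^2+\sum_{i\ne j}T_{ij}^2\le o(N^d)+2m\rho(h)^2,$$

because the covariance sequence is square summable. Now use (2), (3) and $\mathcal N\ge0$. ∎

In the other direction, a well-decorrelated vector must be spread out. Say that $S$ has property $\mathbf P(r)$ if, for some $C$ and all $\lambda\in\mathbb R$, $\rho>0$ and sequences $f$,

$$\|f\|_2\le1\quad\text{and}\quad\|(S-\lambda)\hat f\|_2\le\rho\quad\Longrightarrow\quad\|f\|_r^r\le C\rho.$$

The following condition is used only for skewed fields in dimension $d\ge4$.

**A3.** At every noncritical point, the level hypersurface has at least two nonzero principal curvatures.

**Proposition 4** Property $\mathbf P(r)$ holds in each of these cases:

(a) **A2** holds and $r\ge2+2/\alpha$;

(b) $S$ is Morse, $r\ge4$ and $d(r-2)\ge4$;

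(c) $S$ is Morse and satisfies **A3**, $r=3$ and $d\ge4$.

*Proof.* Put $\Pi(u)=\rho^2/(\rho^2+(u-\lambda)^2)$. The hypotheses on $f$ give $\hat f=\Pi(S)^{1/2}\hat g$ with $\|g\|_2^2\le2$. Hence

$$\|f\|_\infty^2\le2\int\Pi(S).\tag{6}$$

We may assume $\rho\le1$. Under **A2**, a dyadic decomposition bounds the integral by $C\rho^\alpha$. Since $\|f\|_r^r\le\|f\|_\infty^{r-2}$, case (a) follows.

For (b) and (c) we use the Tomas–Stein method. We also use the stationary phase bound: an oscillatory integral in $m$ variables, with nonsingular Hessian on a small support, is $O(|t|^{-m/2})$ uniformly in an added linear phase [14, Ch. VIII–IX].

Take a fine smooth partition of unity on the torus. For one of its members $\chi$, let $K$ be the convolution with symbol $\chi^2\Pi(S)$. By the $TT^*$ argument, it suffices to prove

$$\|K\|_{\ell^{r'}\to\ell^r}\le C\rho^{2/r},\qquad 1/r+1/r'=1.\tag{7}$$

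*Near a critical point*, the multiplier $\chi^2e^{itS}$ has norm at most $C\min(1,|t|^{-d/2})$ from $\ell^1$ to $\ell^\infty$, and at most $1$ on $\ell^2$. Since $d(r-2)\ge4$, interpolation bounds its norm from $\ell^{r'}$ to $\ell^r$ by $C|t|^{-2/r}$. Integrating this bound in

$$\Pi(S)=\frac\rho2\int_{\mathbb R} e^{-\rho|t|}e^{it(S-\lambda)}dt$$

gives (7).

*Away from critical points*, the kernel of $K$ is bounded by $\int\chi^2\Pi(S)\le C\rho$. Interpolation gives the bound $C\rho^{1-2/r}$, which proves (7) for $r\ge4$.

It remains to treat such a patch when $r=3$. Suppose $\partial_1S\ne0$ there, and write the level set $\{S=u\}$ as $\omega_1=\Phi(u,\omega')$. In the variable $n_1$, $K$ is a convolution with operators $K(n_1)$ on $\mathbb Z^{d-1}$. Their symbols are

$$\int\Pi(u)\,e^{in_1\Phi(u,\omega')}\,b(u,\omega')\,du,$$

with $b$ smooth and compactly supported. Since $\int\Pi=\pi\rho$ and $\int|\Pi'|=2$, one integration by parts gives

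$$\|K(n_1)\|_{2\to2}\le C\rho(1+\rho|n_1|)^{-1}.$$

By **A3**, stationary phase in two of the variables $\omega'$ gives

$$\|K(n_1)\|_{1\to\infty}\le C\rho(1+|n_1|)^{-1}.$$

Hence $\|K(n_1)\|_{3/2\to3}\le C\rho(1+|n_1|)^{-1/3}(1+\rho|n_1|)^{-2/3}$. This sequence has $\ell^{3/2}$ norm at most $C\rho^{2/3}$. Young's inequality in $n_1$ proves (7). ∎

## 3. APPLICATIONS TO BEST BASIS SELECTION

### 3.1. A dichotomy

For $k\ge3$, consider the following condition, which involves neither the SNR nor the choice of cost.

$\mathbf C(k)$. There is $K_k<\infty$ such that $|\kappa_k(h)|\le K_k\,\rho(h)$ for all finitely supported unit vectors $h$.

**Theorem 1** Assume **A1** and **A2**. For either cost, the following hold.

(i) If $\mathbf C(k)$ fails for some $k\ge3$, then $G(\gamma)>0$ for every $\gamma>0$.

(ii) If $\mathbf C(k)$ holds for $3\le k<2+2/\alpha$, there are $\gamma_0,c>0$ such that, for $\gamma\le\gamma_0$, every representation satisfies

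$$\sum_iw_i\mathcal E(h_i)\ge e_F+c\gamma^2\sum_iw_i\rho(h_i)^2.\tag{8}$$

In particular, $G(\gamma)=0$ for $\gamma\le\gamma_0$.

*Proof.* (i) Fix $\gamma$. By Proposition 1, some finitely supported $h$ has $\mathcal N(h)>2\gamma^2\rho(h)^2$. Apply Proposition 3.

(ii) By continuity, $\mathbf C(k)$ extends to all unit vectors. Take $r=\lceil2+2/\alpha\rceil$ in (5) and use Proposition 4(a). For $\gamma\le1$, this gives $\mathcal N(h)\le C\gamma^3\rho(h)^2$. By (3), $\mathcal N(h)\le L(h)/2$ for small $\gamma$, uniformly in $h$. Now (2) gives (8). ∎

Inequality (8) has no error term. It holds for every finite window and every orthonormal filter bank.

The two cases also differ in the shape of the optimal vectors. Since $\mathcal N(h)\le C\|h\|_\infty^2$, any representation with gain at least $\varepsilon>0$ gives weight at least $c\varepsilon$ to vectors with $\|h\|_\infty^2\ge c\varepsilon$. Thus, when $G>0$, a positive fraction of the vectors of an optimal basis keep an entry bounded away from zero as the window grows.

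In case (ii) with $\gamma\le\gamma_0$, (8) and (6) instead force $\sum_iw_i\|h_i\|_\infty^2\to0$ along every asymptotically optimal sequence of bases.

### 3.2. The critical dimension

Let $s$ be non-Gaussian, and let $q\ge3$ be the lowest order at which its joint cumulants are not all zero. The value of its polyspectrum of order $q$ at the origin is

$$\sigma_q=\sum_{n_2,\dots,n_q}\mathsf{Cum}(s_0,s_{n_2},\dots,s_{n_q}).$$

**Theorem 2** Assume **A1** and let $S$ be Morse. For either cost, the following hold.

(i) If $d(q-2)<4$ and $\sigma_q\ne0$, then $G(\gamma)>0$ for every $\gamma>0$.

(ii) If $d(q-2)\ge4$, with **A3** assumed when $q=3$, then (8) holds and $G(\gamma)=0$ for all sufficiently small $\gamma$.

*Proof.* (i) Fix a smooth $\psi\ge0$ supported in $(0,1)^d$, with $\int\psi^2=1$. Let $h$ be the unit vector proportional to $(\psi(n/\ell))_n$.

Since $S$ is even, $|S(\omega)-S(0)|\le C\sum_j(1-\cos\omega_j)$. So $\rho(h)$ is at most $C$ times the norm of the discrete Laplacian of $h$, which is $O(\ell^{-2})$.

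For fixed $n_2,\dots,n_q$,

$$\ell^{d(q-2)/2}\sum_nh_nh_{n+n_2}\cdots h_{n+n_q}\longrightarrow\int\psi^q.$$

These sums are uniformly bounded by Hölder's inequality. Dominated convergence then gives $\ell^{d(q-2)/2}\kappa_q(h)\to\sigma_q\int\psi^q$. For large $\ell$, we therefore have

$$\rho(h)\le C\ell^{-2},\qquad|\kappa_q(h)|\ge c\,\ell^{-d(q-2)/2}.\tag{9}$$

Thus $\mathbf C(q)$ fails, and Theorem 1(i) applies.

(ii) For $3\le k<q$, $\kappa_k=0$. For $k\ge q$, Proposition 4 gives

$$|\kappa_k(h)|\le k!\,B^k\|h\|_q^q\le C_k\,\rho(h).$$

Theorem 1(ii) applies. ∎

For Morse spectra with $\sigma_q\ne0$, this settles every case with $d\le3$ or $q\ge4$. The Fourier basis is always beaten for skewed fields in dimensions one to three, and for $q=4,5$ in dimension one. In the other settled cases it is optimal at low SNR. The same exponent $q-2=4/d$ governs excitation thresholds for the discrete nonlinear Schrödinger equation [15].

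As an example, let $s=g*a$, where the $a_n$ are independent uniform signs and $\hat g=1+b\sum_j\cos\omega_j$ with $0<b<1/d$. Then $S=\hat g^2$ is Morse, $q=4$ and $\sigma_4=-2\hat g(0)^4$.

For $d=1$, coefficientwise denoising in a suitable basis beats the Wiener filter at every SNR. For $d\ge2$, it cannot do so in any basis at low SNR. It does so at high SNR, however. Indeed, $s_0$ takes finitely many values, so in the canonical basis $\mathcal E_2\to0$ while $e_F\to1$. Likewise, $\mathcal E_1$ stays bounded while its Fourier value diverges. Both costs thus undergo a transition when $d\ge2$.

### 3.3. Use of wavelet packets in dimension one

**Theorem 3** Assume **A1**. Let $d=1$, $S$ be Morse, $q\in\{3,4,5\}$ and $\sigma_q\ne0$. Put $\delta=\gamma^{(q-2)/(6-q)}$. For either cost and all sufficiently small $\gamma$, the following hold.

(a) $c\gamma^2\delta^5\le G(\gamma)\le C\gamma^2\delta^5$, and the upper bound holds for the gain of every representation.

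(b) A Shannon wavelet packet basis of depth $O(\log(1/\gamma))$ has gain at least $c\gamma^2\delta^5$.

(c) For each $\varepsilon>0$ there are $A,c_\varepsilon>0$ with the following property, for $\gamma$ small depending on $\varepsilon$. Any representation with gain at least $\varepsilon\gamma^2\delta^5$ gives weight at least $c_\varepsilon\delta$ to vectors $h$ such that $|\langle h,\zeta\rangle|\ge c_\varepsilon$ for some unit atom

$$\hat\zeta(\omega)=\sqrt{\pi/(A\delta)}\;e^{-in_0\omega}\,\mathbf 1_{\{|\omega-\omega_0|\le A\delta\}},\qquad n_0\in\mathbb Z,\quad S'(\omega_0)=0.$$

The optimal gain is thus of order $\gamma^{11/3}$, $\gamma^7$ and $\gamma^{17}$ for $q=3,4,5$ respectively. To reach this order, a basis must contain vectors correlated with time-frequency atoms of duration $1/\delta$ at the extrema of the spectrum.

*Proof.* Note that $\gamma^{q-2}=\delta^{6-q}$.

*Lower bounds.* Propositions 1 and 3, with (9), give for large $\ell$

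$$G\ge\ell^{-1}\big(c\gamma^q\ell^{2-q}-C\gamma^2\ell^{-4}\big).\tag{10}$$

Take $\eta\delta/2\le\ell^{-1}\le\eta\delta$, with $\eta$ a small constant. Since $q<6$, the right side is at least $c\gamma^2\delta^5$.

For (b), choose such an $\ell=2^j$. Keep the low-pass node of depth $j$ as a leaf, and split all other branches to depth $j'$. A leaf of depth $j'$ occupies a symmetric pair of bands of width $\pi2^{-j'}$, so it has $\rho\le C2^{-j'}$. Together, these leaves contribute at least $-C\gamma^24^{-j'}$ to (2).

The low-pass leaf has weight $1/\ell$ and $\hat h=\sqrt\ell\,\mathbf 1_{[-\pi/\ell,\pi/\ell]}$, so $\rho(h)\le C\ell^{-2}$. Its cumulant $\kappa_q(h)$ is the integral of the continuous polyspectrum against

$$\hat h(\omega_1)\cdots\hat h(\omega_{q-1})\,\hat h(\omega_1+\dots+\omega_{q-1}).$$

This function is nonnegative, concentrates at the origin, and has integral of order $\ell^{1-q/2}$. Hence (9) holds, and the leaf contributes at least an expression of the form (10). Taking $4^{-j'}$ of the order of a small multiple of $\delta^5$ proves (b).

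*Upper bound.* Let $\mathcal V$ be the finite set of critical values of $S$. The law of $S$ under Lebesgue measure has a density bounded by $C\sum_{v\in\mathcal V}|u-v|^{-1/2}$. For a unit vector $h$, write

$$\rho(h)=\delta^2b,\qquad\operatorname{dist}(\lambda(h),\mathcal V)=\delta^2a.$$

The elementary estimate

$$\int_{\mathbb R}\frac{|t|^{-1/2}\,dt}{1+(t-t_0)^2}\le C(1+|t_0|)^{-1/2}$$

and (6) give $\|h\|_\infty^2/\delta\le Cb/\sqrt{a+b}$. By (3) and (5) with $r=q$,

$$\Gamma(h):=\mathcal N(h)-L(h)\le\gamma^2\delta^4\Big[C\big(\|h\|_\infty^2/\delta\big)^{q-2}-cb^2\Big].\tag{11}$$

Suppose $\Gamma(h)>0$. Then $b^2\le Cb^{(q-2)/2}$, so $b\le C$ and $\|h\|_\infty^2\le C\delta$. It follows that

$$\Gamma(h)\le\gamma^2\delta^4\Big[\frac{Cb}{\sqrt{a+b}}-cb^2\Big]\le\frac{C\gamma^2\delta^4}{1+a}.\tag{12}$$

If also $a\le t$, with $t\ge1$, Chebyshev's inequality places three quarters of $\mu_h$ in $\{\operatorname{dist}(S,\mathcal V)\le Ct\delta^2\}$. This set has measure at most $C\sqrt t\,\delta$. By Definition 1, the vectors with $\Gamma>0$ and $a\le t$ have total weight at most $C\sqrt t\,\delta$.

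Summing (12) over dyadic ranges of $a$ bounds the gain by $C\gamma^2\delta^5$. This completes (a). The same sum shows that the vectors with $a>t$ contribute at most $Ct^{-1/2}\gamma^2\delta^5$.

*Structure.* Choose $t$ so that this last contribution is at most $\varepsilon\gamma^2\delta^5/3$. By (11), for $\eta\le1$ the vectors with $a\le t$ and $\|h\|_\infty^2\le\eta\delta$ contribute at most $C\sqrt t\,\eta\gamma^2\delta^5$. Choose $\eta$ so that this is also at most $\varepsilon\gamma^2\delta^5/3$.

By (12), the remaining vectors with $\Gamma>0$ have weight at least $c_\varepsilon\delta$. Each has $\rho(h)\le C\delta^2$ and an entry with $|h_{n_0}|\ge\sqrt{\eta\delta}$.

Let $O$ be the set of frequencies at distance more than $A\delta$ from the critical points. On $O$ we have $|S'|\ge cA\delta$, so $\int_O\Pi(S)\le C\delta/A$. As in (6), $O$ contributes at most $C\sqrt{\delta/A}$ to $h_{n_0}=\int\hat h\,e^{in_0\omega}$. For $A$ large, this is at most $\sqrt{\eta\delta}/2$. One of the finitely many complementary intervals must then contribute at least $c\sqrt{\eta\delta}$, which proves (c). ∎

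The cost of a wavelet packet basis is additive over its leaves. Under the hypotheses of Theorem 3, the tree search of [6] with ideal filters therefore recovers a fixed fraction of the gain available over the whole orthogonal group at low SNR.

### 3.4. Noiseless linear fields

We now replace (1) by

$$x=g*a,\qquad g\in\ell^1(\mathbb Z^d)\ \text{real},\qquad|\hat g|^2=e^{\beta V},$$

where $V$ is an even Morse function and $\beta>0$. The phase of $\hat g$ is arbitrary.

The innovations $a_n$ are i.i.d., centered and non-Gaussian, with unit variance and an exponential moment. Their density $p_a$ is absolutely continuous, and $\mathsf E|(p_a'/p_a)(a_0)|^4<\infty$. Let $q\ge3$ be the order of their first nonzero higher cumulant.

We use the cost $\mathcal E_1$. Definitions 1 and 2 carry over with $e_F=\frac\beta2\int V$.

**Theorem 4** Under these assumptions, the following hold.

(i) If $d(q-2)<4$, then $G>0$ for every $\beta>0$.

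(ii) If $d(q-2)\ge4$, with **A3** assumed for $V$ when $q=3$, there is $\beta_0$ such that no representation has positive gain when $\beta\ge\beta_0$. The Fourier basis then asymptotically minimizes the mutual information per sample among all orthonormal bases.

No closeness of the innovations to a Gaussian law is required.

*Proof.* For a unit vector $\theta$, write $a_\theta=\sum_n\theta_na_n$. Stam's inequality gives $D_0:=D(a_0)<\infty$. The entropy power inequality, with lower semicontinuity for infinite sums, gives $D(a_\theta)\le D_0$. We first show that

$$D(a_\theta)\le C\|\theta\|_q^{2q}.\tag{13}$$

Put $m=10q+1$. If $\|\theta\|_\infty^2>1/(4m)$, then (13) follows from $D(a_\theta)\le D_0$. Otherwise there are disjoint finite sets $I_1,\dots,I_m$, each with $\sum_{n\in I_l}\theta_n^2\ge1/(4m)$. Set

$$X_j=\prod_{l=1}^j\left(-\frac{\sum_{n\in I_l}\theta_n\,(p_a'/p_a)(a_n)}{\sum_{n\in I_l}\theta_n^2}\right).$$

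The factors are independent and have bounded fourth moments. Integration by parts in each group gives condition (a) of Proposition 2. Condition (b) holds with $r=q$ and $\tau=C\|\theta\|_q$. This proves (13).

The standardized coefficient $\langle h,x\rangle$ equals $a_\theta$, with $|\hat\theta|$ proportional to $|\hat g\,\hat h|$. Formula (2) holds with $\mathcal N(h)=D(a_\theta)$ and

$$L=\tfrac12\log\int e^U\,d\mu_h,\qquad U=\beta\Big(V-\int V\,d\mu_h\Big).$$

For fixed $\beta$ and $g$, we have $\|\theta\|_\infty\le C\|h\|_\infty$. By (13), the Fourier basis again has gain tending to zero.

(i) The field $x$ satisfies **A1**, with $\sigma_q=\hat g(0)^q\,\mathsf{Cum}_qa_0\ne0$. Its spectrum is smooth and bounded below. The proofs of Propositions 1 and 3 and of (9) apply with $\varphi(u)=\frac12\log u$ and constants depending on $\beta$ and $g$. They give $G>0$.

(ii) We prove that $D(a_\theta)\le L$ for all $h$ when $\beta$ is large. This is clear if $L\ge D_0$, so assume $L<D_0$. With $\Psi(u)=e^u-1-u$, we have

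$$|\hat\theta|^2=e^{U-2L}|\hat h|^2,\qquad\int\Psi(U)\,d\mu_h=e^{2L}-1.$$

Given $\eta\in(0,1]$, choose $A$ so that $e^u\le(1+\eta)\Psi(u)$ for $|u|>A$. For $|u|\le A$, we have $u^2e^u\le C_\eta\Psi(u)$.

Split $\theta=\theta'+\theta''$ according to the frequency sets $\{|U|\le A\}$ and $\{|U|>A\}$. The two inequalities above, and $\mathbf P(q)$ for $V$, give

$$\|\theta''\|_2^2\le(1+\eta)(1-e^{-2L}),\qquad\|\theta'\|_q^{2q}\le C_\eta L/\beta^2.\tag{14}$$

First take $\eta=1$. By (13) and (14),

$$D(a_\theta)\le C(\|\theta'\|_q+\|\theta''\|_2)^{2q}\le C_1(L/\beta^2+L^q).$$

Hence there is a constant $L_0>0$ such that $D(a_\theta)\le L$ whenever $L\le L_0$ and $\beta^2\ge2C_1$.

Now let $L_0\le L<D_0$, and put $\nu=e^{-2D_0}$. Fix $\eta\le\nu/4$ and $\varepsilon\in(0,1)$, to be chosen below. The set $I=\{n:|\theta_n|>\varepsilon\}$ has at most $\varepsilon^{-2}$ elements, so

$$\|\theta\mathbf 1_I\|_2\le\|\theta''\|_2+\varepsilon^{-1}\|\theta'\|_q.$$

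By (14), for $\beta$ large and uniformly in $h$,

$$t:=\sum_{n\notin I}\theta_n^2\ge e^{-2L}-2\eta\ge\nu/2.$$

By (13), the sum over $n\notin I$ has $D\le C_2\varepsilon^2$, with $C_2$ independent of $\eta$ and $\varepsilon$. The entropy power inequality now gives

$$e^{-2D(a_\theta)}\ge t\,e^{-2C_2\varepsilon^2}+(1-t)\nu\ge e^{-2L}+\nu(1-e^{-2L_0})-2\eta-2C_2\varepsilon^2.$$

Choose $\eta$ and $\varepsilon$ so that $2\eta+2C_2\varepsilon^2\le\nu(1-e^{-2L_0})$. Then $D(a_\theta)\le L$ in this range too, and (2) completes the proof. ∎

## 4. REFERENCES

[1] A. M. Atto and D. Pastor, "Central limit theorems for wavelet packet decompositions of stationary random processes", arXiv:0802.0797, 2008.

[2] A. J. Bell and T. J. Sejnowski, "The 'independent components' of natural scenes are edge filters", *Vision Research*, Vol. 37, pp. 3327-3338, 1997.

[3] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Fisher information and the central limit theorem", *Probab. Theory Related Fields*, Vol. 159, pp. 1-59, 2014.

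[4] J.-F. Cardoso, "Dependence, correlation and Gaussianity in independent component analysis", *J. Machine Learning Research*, Vol. 4, pp. 1177-1203, 2003.

[5] J.-F. Cardoso and D. L. Donoho, "Some experiments on independent component analysis of non-Gaussian processes", *Proc. IEEE Workshop on Higher-Order Statistics*, 1999.

[6] R. R. Coifman and M. V. Wickerhauser, "Entropy-based algorithms for best basis selection", *IEEE Trans. Inform. Theory*, Vol. 38, pp. 713-718, 1992.

[7] P. Comon, "Independent component analysis, a new concept?", *Signal Processing*, Vol. 36, pp. 287-314, 1994.

[8] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities", *IEEE Trans. Inform. Theory*, Vol. 37, pp. 1501-1518, 1991.

[9] M. Effros, H. Feng and K. Zeger, "Suboptimality of the Karhunen–Loève transform for transform coding", *IEEE Trans. Inform. Theory*, Vol. 50, pp. 1605-1619, 2004.

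[10] A. Hyvärinen, "Sparse code shrinkage: denoising of nongaussian data by maximum likelihood estimation", *Neural Computation*, Vol. 11, pp. 1739-1768, 1999.

[11] L. Lufkin, A. Saxe and E. Grant, "Nonlinear dynamics of localization in neural receptive fields", *NeurIPS*, 2024, arXiv:2501.17284.

[12] E. Moreau and J.-C. Pesquet, "Independence/decorrelation measures with applications to optimized orthonormal representations", *Proc. ICASSP*, 1997.

[13] P. Pad and M. Unser, "Optimality of operator-like wavelets for representing sparse AR(1) processes", *IEEE Trans. Signal Processing*, Vol. 63, 2015, arXiv:1312.1147.

[14] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[15] M. I. Weinstein, "Excitation thresholds for nonlinear localized modes on lattices", *Nonlinearity*, Vol. 12, pp. 673-691, 1999.
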